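\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gZ}{\mathcal{Z}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{SPUR: Universal Offline Primitives for\\ Covered Terminal-Reward Tasks in Finite MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline skill discovery aims to distill undirected data, without rewards, into a few temporally extended primitives that stay within the data and shorten whatever task comes later. We prove that such primitives exist for terminal-reward tasks in every finite stochastic MDP. Given a stationary data distribution of resolution $n$, such as the empirical model of a log of $n$ transitions that ends where it began, we construct $O(\log^{4.5} n)$ Markov primitives and a state-conditioned prior whose occupancy equals that of the data. Consider any history-dependent policy with horizon $H$ and concentrability $\xi$, and any reward in $[0,1]$ paid at the final state. An agent matches that policy within $\epsilon$ by running the prior and choosing only \emph{when to stop}. In expectation it makes $O(\xi/\epsilon)$ binary decisions, however large $H$ is, and takes $O(\xi H\log^{3.5}(n)/\epsilon)$ steps. A second construction, for which we claim only existence, replaces $\log n$ by the predictive information of the data, at a cost polynomial in $\xi/\epsilon$. The factor $\xi H$ cannot be avoided in the worst case: any hierarchy that passes $o(H)$ nats about the task to its low level needs $\Omega(\xi H)$ steps. Stopping a single Markov policy can take $\Omega(H^2)$ steps where our primitives take $\tilde O(H)$.
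\end{abstract}

\section{Introduction}

Logged experience is often plentiful but undirected. A robot may have wandered a building for months before anyone asks it to go somewhere. OPAL \citep{opal} proposed to use such data in two phases. The first extracts temporally extended primitives without looking at rewards. The second solves a task using these primitives as actions. The case for this design has three parts: the primitives are few, they keep the agent within the data, and they leave the task policy few decisions to make.

These demands conflict. In a stochastic environment, a behavior lasting $H$ steps is a feedback rule over every situation that might arise, and different tasks call for different rules. A small set of primitives, fixed in advance, omits almost all of them. The analysis of \citet{opal} avoids this difficulty by assuming that the optimal policy is within average total variation distance $\zeta$ of the policies that generated the data. Any two policies with this property are within $2\zeta$ of each other, so for small $\zeta$ the guarantee covers essentially one behavior. The question behind the method remains: \emph{does undirected data contain one small set of primitives that shortens all the tasks it covers?}

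We answer yes for finite MDPs, stationary data, and tasks judged by the state in which they end. Reaching a goal and arranging objects are tasks of this kind. We call the method \emph{Stopping with Primitives that are Universal and Reward-free} (SPUR). It divides the data among polylogarithmically many Markov primitives and supplies a prior over them. A task is solved by letting the prior run and occasionally asking the task policy whether to stop. To compete within $\epsilon$ with a policy of horizon $H$ and concentrability $\xi$, it suffices to ask $O(\xi/\epsilon)$ times. The same primitives serve all start distributions, terminal rewards, horizons and accuracies. We assume no determinism, reversibility or hierarchical structure, and the data need not contain any purposeful behavior.

The result follows from a structural theorem about MDPs. For \emph{every} function $f$ of the state, the prior accumulates squared displacement in $f$ as fast as \emph{any} policy that stays within the data, up to a polylogarithmic factor. The competing policy may have unlimited memory and may be designed for $f$. We apply this theorem to the value function of the stopping problem.

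The agent pays for having few decisions with time: it takes about $\xi H$ steps where the competing policy takes $H$. We show that every temporal abstraction with a low information rate pays this price in the worst case, and that none can handle arbitrary per-step rewards. To our knowledge, this is the first proof that a reward-free library of polylogarithmic size makes the decision horizon independent of $H$ for all covered terminal-reward tasks.

\section{Related Work}

\textbf{Offline primitives.} \citet{opal} and \citet{spirl} learn a latent-conditioned policy and a state-conditioned prior by auto-encoding, and \citet{horizon} give evidence that the horizon limits the scaling of offline RL. Existing analyses bound the error of a given hierarchy in terms of its representation or estimation error \citep{nachum,flow,wibault,jawaid}. We address whether a small and accurate hierarchy exists. We keep the Markov decoder and state-conditioned prior of OPAL, and allow state-dependent termination as in the options framework \citep{options}.

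\textbf{Option discovery.} Eigenoptions \citep{eigen} and covering options \citep{covering} move along eigenvectors of a graph Laplacian. The latter add one edge at a time to an undirected graph to improve a bound on its cover time. \citet{metra} train skills to follow random directions of an embedding, and \citet{ez} explore with heavy-tailed durations. Our construction also uses random directions and many time scales. Its guarantee is relative to the best task-specific policy, for all tasks at once.

\textbf{Lifting and routing.} Adding a latent state can speed up a Markov chain quadratically \citep{dhn,clp}. For a chain with edge set $E$ and conductance $\Phi$, \citet{jss} attain near-optimal mixing with a lift of size $\tilde O(|E|/\Phi)$. Oblivious routing gives one scheme that is nearly optimal for all demands in an undirected graph \citep{racke}, or for single-source demands in a balanced directed graph \citep{balance}. These constructions select paths, which an agent in a stochastic MDP cannot do. Theorem~\ref{thm:library} is a quadratic analogue of R\"acke's theorem for MDPs, realized by polylogarithmically many Markov policies.

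\textbf{Techniques.} Reducing many flows to one by a random projection is the idea of the cut-matching game \citep{krv}. Theorem~\ref{thm:info} adapts the entropy analysis of that game by \citet{kkov}. Our decomposition into scales comes from real interpolation \citep{interp}. We linearize it by averaging over random directions, in the spirit of \citet{jl}, with the truncation behind the level-one inequality \citep{talagrand}. We also use approachability \citep{blackwell} and the description of stopping rules by exit frequencies \citep{lw}.

\section{Preliminaries}

An MDP has finite state and action spaces $\gS,\gA$ and transition kernel $P$. For a signed measure $x$ on $\gS\times\gA$, write $x(s)=\sum_a x(s,a)$ and $xP(s')=\sum_{s,a}x(s,a)P(s'|s,a)$. The data is described by a probability distribution $\mu$ on $\gS\times\gA$ that is \emph{stationary}, meaning $\mu P(s)=\mu(s)$. We discard states and actions of zero mass, and assume that the cloned policy $\mu(a|s)$ induces an irreducible chain.

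We say that $\mu$ has \emph{resolution} $n\ge2$ if it is supported on at most $n$ pairs and the edges $\{s,s'\}$ with $\sum_a\mu(s,a)P(s'|s,a)\ge 1/n$ connect $\gS$. The main example is a \emph{closed log}, a trajectory of $n$ transitions with $s_n=s_0$. Its empirical distribution is stationary for its empirical MDP and has resolution $n$. Episodes joined through a reset state form a closed log. So does a long trajectory cut at its last return to $s_0$.

A \emph{run} consists of a start distribution $\nu$, a history-dependent policy and a randomized stopping time $\tau$ of finite mean. We write $\nu'$ for the law of $s_\tau$. A task is a reward $r:\gS\to[0,1]$, on which the run earns $\ip{\nu'}{r}$. The \emph{occupancy} $x(s,a)$ of the run is the expected number of times $t<\tau$ with $(s_t,a_t)=(s,a)$. It satisfies
\begin{equation}\label{eq:flow}
\nu'(s)-\nu(s)=xP(s)-x(s).
\end{equation}

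\begin{definition}
The \textbf{load} of a run is $\max_{s,a} x(s,a)/\mu(s,a)$. For $H,\xi\ge1$, the run is \textbf{$(H,\xi)$-covered} if its load is at most $\xi H$ and $\nu,\nu'\le\xi\mu$.
\end{definition}

The load bounds both distribution shift and time, since $\E\tau$ is at most the load. An $H$-step policy whose state and state-action distributions are at most $\xi\mu$ at every step is $(H,\xi)$-covered. This is the usual single-policy concentrability condition.

A \emph{library} is a finite set $\gZ$ of primitives with a prior $\rho(z|s)$. Primitive $z$ has a Markov policy $\pi(a|s,z)$ and a termination probability $\beta(s,z)$. An \emph{execution} from $s$ draws $z\sim\rho(\cdot|s)$ and follows its policy, ending with probability $\beta(s',z)$ on each arrival at a state $s'$. Let $M(s,s')$ be the probability that it ends at $s'$.

\begin{definition}
A library is \textbf{balanced} with rate $\sigma$, a measure on $\gS$, if executions started from $\sigma$ have total occupancy exactly $\mu$. Its \textbf{energy} is the quadratic form
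\[
\gE(f)=\sum_{s,s'}\sigma(s)M(s,s')\,\big(f(s')-f(s)\big)^2,\qquad f:\gS\to\R .
\]
\end{definition}

By (\ref{eq:flow}), $\sigma M=\sigma$, so a balanced library can run forever with the state-action frequencies of the data. Its energy is the squared displacement of $f$ per unit time. Executions last at least one step, so $\sigma$ has total mass at most one. If $x_z$ is the part of the occupancy due to $z$, then $q(z|s,a)=x_z(s,a)/\mu(s,a)$ is an encoder, and $\pi(a|s,z)$ is behavioral cloning of the data labeled $z$.

The \emph{flat} library follows $\mu(a|s)$ for one step. It has rate $\mu$, and we denote its energy by $\gE_0$. A \emph{mixture} of balanced libraries pools their primitives and scales their start rates by weights that sum to one. It is balanced, and its rate and energy are the weighted averages of theirs.

\section{Offline RL with SPUR}

We describe how primitives are extracted and used, and then state the guarantees. Until Theorem~\ref{thm:data} we treat $P$ and $\mu$ as given, for instance as the empirical model of a log.

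\subsection{Extracting universal primitives from data}\label{sec:extract}

\textbf{A pair of primitives.} Given $f:\gS\to\R$ and a price $w>0$, solve the linear program
\begin{equation}\label{eq:pair}
K_w(f)=\max_{|y|\le\mu}\ \ip{b_y}{f}-w\|b_y\|_1,\qquad b_y(s)=yP(s)-y(s).
\end{equation}
This is an offline RL problem with reward $f(s')-f(s)$, a coverage constraint, and a deliberation cost $w$ \citep{harb} on starts and stops. We split the data as $x_\pm=\mu/2\pm y/4$ and clone each part. One primitive climbs $f$, the other descends it, and each ends where the other begins.

\textbf{Choosing the functions.} Each round takes an embedding $\phi:\gS\to\R^d$ and solves (\ref{eq:pair}) for random projections of $\phi$ at $O(\log n)$ prices. The primal solutions give a pair of primitives. The dual solutions give a quadratic form that bounds the displacement any policy can achieve. The next embedding consists of the directions in which these upper bounds still far exceed the energy of the pairs found so far.

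\textbf{Making the library small.} After polynomially many rounds, we keep a random sample of polylogarithmically many pairs and mix them with the flat library. Appendix~\ref{app:library} gives the details.

\subsection{Solving downstream tasks by stopping}\label{sec:stop}

Let $M$ and $\sigma$ belong to a balanced library. Given $\nu$, $r$ and a budget $t$, we solve
\begin{equation}\label{eq:stop}
\max_u\ \ip{e}{r}\qquad\text{subject to}\qquad e=\nu+uM-u\ge0,\quad 0\le u\le t\sigma .
\end{equation}
At the start and after each execution, the agent stops with probability $e(s)/(e(s)+u(s))$, taken to be one if the denominator vanishes. Otherwise it draws another primitive from the prior. The resulting run has load at most $t$.

To shorten the decision horizon, we consult the task policy less often. Fix $c$ with $c\sigma\ge\mu$. When an execution ends at $s$, declare a \emph{checkpoint} with probability $\mu(s)/(c\sigma(s))$. Running until the next checkpoint is a single task-independent macro-action, with kernel $M_c$. Started from $\mu$, it lasts $c$ steps on average and ends with law $\mu$. The task policy now has two actions, \emph{stop} and \emph{continue}, and acts only at the start and at checkpoints. We compute it from (\ref{eq:stop}) with $(M_c,\mu)$ in place of $(M,\sigma)$.

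\subsection{Suboptimality and horizon bounds for SPUR}

Our main theorem says that one small library keeps pace with every policy on every function of the state. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Universal primitives]\label{thm:library}
Let $\mu$ be a stationary distribution of resolution $n$ in a finite MDP. There is a balanced library with $O(\log^{4.5}n)$ primitives, containing the flat library with weight at least $1/2$, such that for every run of load at most $L$ and every $f:\gS\to\R$,
\begin{equation}\label{eq:main}
\E\big[(f(s_\tau)-f(s_0))^2\big]\ \le\ \alpha\,L\,\gE(f),\qquad \alpha=O(\log^{3.5}n).
\end{equation}
The constants are absolute. A randomized algorithm finds the library by solving, in expectation, $\mathrm{poly}(n)$ linear programs and linear-algebra problems of size $\mathrm{poly}(n)$.
\end{theorem}

The first consequence is that giving up all control except the decision to stop increases the load by only a factor $\alpha/(2\epsilon)$.

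\begin{corollary}\label{cor:stop}
Fix this library. For every run from $\nu$ to $\nu'$ with load at most $L$, every $r:\gS\to[0,1]$ and every $\epsilon>0$, the policy (\ref{eq:stop}) with $t=\alpha L/(2\epsilon)$ earns at least $\ip{\nu'}{r}-\epsilon$ and has load at most $t$.
\end{corollary}

With checkpoints, the number of task-specific decisions depends on neither $H$ nor $n$.

\begin{theorem}[Horizon reduction]\label{thm:horizon}
Fix the same library and let $c=\alpha H/2$. For every $(H,\xi)$-covered run from $\nu$ to $\nu'$, every $r:\gS\to[0,1]$ and every $\epsilon>0$, the checkpoint policy with budget $4\xi/\epsilon$
\begin{enumerate}
\item earns at least $\ip{\nu'}{r}-\epsilon$;
\item chooses \emph{continue} at most $4\xi/\epsilon$ times in expectation;
\item has load, and hence expected duration, at most $2\alpha\xi H/\epsilon$.
\end{enumerate}
\end{theorem}

In a large state space, much of the state may be forgotten quickly, and even $\log n$ overstates what matters. Let $s_0\sim\mu$ and follow the cloned policy for a number of steps $T\ge1$ that is geometric with mean $H$. Define the \emph{predictive information} as the mutual information $I_H=I(s_0;s_T)$. It is at most $\ln|\gS|$ and can be much smaller. If $H$, $\xi$ and $\epsilon$ are fixed in advance, it can replace every measure of the size of the MDP.

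\begin{theorem}[No dependence on the number of states]\label{thm:info}
Let $\mu$ be stationary and irreducible in a finite MDP, and fix $H,\xi\ge1$ and $\epsilon\in(0,1]$. There exist a balanced library of at most $1+64I_H\xi^2/\epsilon^2$ primitives, all with geometric duration of mean $H$, and a checkpoint spacing $c$ with the following property. For every $(H,\xi)$-covered run and every $r:\gS\to[0,1]$, a checkpoint policy started from $\nu$ earns at least $\ip{\nu'}{r}-\epsilon$, continues at most $8\xi/\epsilon$ times in expectation, and has load $O\big((1+I_H)^2\xi^6H/\epsilon^5\big)$.
\end{theorem}

We do not claim an efficient algorithm for this second library. The first one can be learned from a log whose length is nearly linear in the load.

\begin{theorem}[Learning from a log]\label{thm:data}
Let a closed log of length $n\ge 2$ be collected by an arbitrary history-dependent rule in an unknown MDP with $S$ states and $A$ actions. Let $\hat\mu$ be its empirical distribution, and build the library of Theorem~\ref{thm:library} in its empirical MDP. With probability at least $1-\delta$, the following holds for all $L>0$ and $\epsilon\in(0,1]$ such that
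\[
n\ \ge\ \alpha L\,\epsilon^{-3}\big(S^2A\ln(n+1)+\ln(1/\delta)\big),
\]
all $\nu$ supported on logged states, and all terminal rewards in $[0,1]$. Run the empirical solution of (\ref{eq:stop}) with $t=\alpha L/\epsilon$ in the true MDP, stopping early at an unlogged state or after $\lfloor \alpha L/\epsilon^2\rfloor$ steps. Its reward is at most $4\epsilon$ below that of any true run from $\nu$ with occupancy at most $L\hat\mu$.
\end{theorem}

\section{Evaluation on Hard Instances}

We evaluate the guarantees by proving lower bounds for alternative designs. We report no experiments.

\subsection{Primitives are needed}

\textbf{Description:} A corridor has states $0,\dots,H$ and actions left and right, with self-loops at the walls. The data $\mu$ is uniform. The two tasks are to start at one end and stop at the other. Each can be solved with load $2(H+1)$.

\textbf{Baseline and results:} Corollary~\ref{cor:stop} solves both tasks with probability $1/2$ in $O(H\log^{3.5}H)$ expected steps. A single Markov policy, cloned or otherwise, is quadratically slower.

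\begin{proposition}\label{prop:flat}
If two runs follow the same stationary Markov policy and solve the two corridor tasks with probability at least $1/2$ each, their expected durations sum to at least $H^2/2$.
\end{proposition}

\subsection{A richer hierarchy is no faster in the worst case}

\textbf{Description:} Fix integers $\xi\ge8$ and $H\ge2$, and let $m=(\xi H)^2$. There are $\xi$ actions. A state consists of a context $i\in[m]$ and a register holding a context-action pair. At each step the current context and action are copied into the register with probability $1/H$, and a fresh uniform context is drawn. Both $\mu$ and $\nu$ are uniform. A task is a table $\vartheta:[m]\to[\xi]$. A pair $(i,a)$ is \emph{correct} if $a=\vartheta(i)$, and the goal is to stop with a correct pair in the register.

\textbf{Baseline:} We allow any two-level agent. The high level knows the task, sees the whole history, decides when to stop, and sends messages. The low level sees the history and the messages, and chooses the actions. The agent has \emph{budget $R$ over $T$ steps} if its sequence of messages, including their timing, lies in a fixed set of size at most $e^R$. Sending a latent from a finite set $\gZ$ every $c$ steps gives $R=\lceil T/c\rceil\ln|\gZ|$. SPUR has $R=0$.

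\textbf{Results:} The resolution is polynomial in $\xi H$. By Theorem~\ref{thm:horizon} and Markov's inequality, SPUR succeeds with probability above $1/2$ within $O(\xi H\log^{3.5}(\xi H))$ steps. This is optimal up to the logarithmic factor.

\begin{proposition}\label{prop:bits}
Every register task is solved with probability one by an $(H,\xi)$-covered run of expected duration at most $H$. Let $T\le\xi H/16$, and take any agent with budget $R$ over $T$ steps.
\begin{enumerate}
\item If $R\le H/8$, then on some task it succeeds within $T$ steps with probability less than $1/2$.
\item On some task it takes at most $R+2T/\xi+1$ correct actions in expectation during those steps.
\end{enumerate}
\end{proposition}

The second part explains our restriction to terminal rewards. If each correct action earns one unit, the best policy earns $T$, while an agent with $R=o(T)$ earns at most a fraction $2/\xi+o(1)$ of that.

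\subsection{No single duration serves all horizons}

\textbf{Description:} Take a cycle of $N=2^k\ge4$ states, with actions left and right and uniform $\mu$.

\textbf{Baseline and results:} \citet{opal} give all primitives one duration and leave its choice open. For (\ref{eq:main}) to hold with a polylogarithmic factor, no such choice works.

\begin{proposition}\label{prop:cycle}
Any balanced library that satisfies (\ref{eq:main}) on the cycle has $\alpha\ge(\log_2N)/8$. If all its executions have the same duration, then $\alpha\ge\sqrt{N/8}$.
\end{proposition}

\section{Discussion}

In a finite MDP, stationary data contains a small reward-free library that reproduces its occupancy and gives every covered terminal-reward task a decision horizon independent of $H$. At constant accuracy, the time this library takes is optimal in the worst case, up to logarithmic factors, among hierarchies that transmit $o(H)$ nats.

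The algorithm is tabular and its constants are large. We do not claim that an auto-encoder finds these primitives, or that they reduce the tabular sample complexity of offline RL. In benign environments, a task policy that also chooses among primitives can be much faster than one that only stops. The best exponents in Theorem~\ref{thm:library} remain open, as does a discovery procedure with function approximation.

\appendix
\section{Proof of Theorems}\label{app:proofs}

\subsection{Constructing the universal library}\label{app:library}

We may assume $|\gS|\ge2$. Write $\E_\mu$ for expectation over $(s,a)\sim\mu$, and define
\[
Bf(s,a)=\sum_{s'}P(s'|s,a)f(s')-f(s),\qquad
\gE^*(f)=\sup_{\text{runs}}\frac{\E[(f(s_\tau)-f(s_0))^2]}{\text{load}},
\]
where the supremum is over runs of positive load. Inequality (\ref{eq:main}) says that $\gE^*\le\alpha\gE$. Every balanced library satisfies $\gE\le\gE^*$, because one execution started from $\sigma/\|\sigma\|_1$ is a run of load $1/\|\sigma\|_1$.

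For $\phi=(\phi_1,\dots,\phi_d):\gS\to\R^d$ and a quadratic form $Q$, let $Q(\phi)=\sum_iQ(\phi_i)$. Any two states are joined by a simple path of at most $n$ edges of weight at least $1/n$. By Cauchy--Schwarz,
\begin{equation}\label{eq:diam}
\|\phi(s)-\phi(s')\|^2\le n^2\gE_0(\phi).
\end{equation}
In particular, $\gE\le n^2\gE_0$ for every balanced library. We use the constants
\[
J=\lceil2\log_2n\rceil+1,\qquad \Lambda=40\ln n,\qquad \alpha_0=144J^2\Lambda^{3/2},\qquad \alpha=2\alpha_0+4 .
\]

We first give a family of quadratic upper bounds on $\gE^*$. For positive weights $\theta_j(s,a)$, $0\le j<J$, define the \emph{certificate}
\[
U_\theta(f)=6J\,\min\Big\{\sum_{j}\E_\mu\big[\theta_j\psi_j^2+(B\psi_j)^2/\theta_j\big]\ :\ \psi_j:\gS\to\R,\ \ f-\sum_j\psi_j\text{ is constant}\Big\}.
\]
This is a quadratic form in $f$, since it minimizes a positive definite form under linear constraints.

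\begin{lemma}\label{lem:cert}
Every $\psi:\gS\to\R$ satisfies $\gE^*(\psi)\le12\,\E_\mu|\psi\, B\psi|$. Consequently $\gE^*\le U_\theta$ for all $\theta$.
\end{lemma}

\begin{proof}
For $p,q\in\R$, let
\[
F_p(q)=\int_p^q\mathrm{sign}(v-p)\min(|v-p|,|v|)\,dv .
\]
Then $F_p(p)=0$, the derivative $F_p'$ is $1$-Lipschitz, and $|F_p'(q)|\le|q|$. Let $\ell=|q-p|$. Between $p$ and $q$, the minimum in the integrand exceeds $h$ on a set of length at least $\ell-3h$. Hence $F_p(q)\ge\int_0^{\ell/3}(\ell-3h)\,dh=\ell^2/6$.

Take a run of load $L$ and set $p=\psi(s_0)$. Given the history up to $(s_t,a_t)=(s,a)$, the expected increment of $F_p(\psi(s_t))$ is at most
\[
|\psi(s)|\,|B\psi(s,a)|+\tfrac12\sum_{s'}P(s'|s,a)(\psi(s')-\psi(s))^2 .
\]
This bound is nonnegative and does not involve $p$. Summing over $t<\tau$ and using $x\le L\mu$ gives
\[
\tfrac16\,\E[(\psi(s_\tau)-\psi(s_0))^2]\le L\big(\E_\mu|\psi\,B\psi|+\tfrac12\gE_0(\psi)\big).
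\]
Stationarity of $\mu$ gives $\gE_0(\psi)=-2\E_\mu[\psi\,B\psi]$, which proves the first claim. For the second, use $\gE^*(\sum_j\psi_j)\le J\sum_j\gE^*(\psi_j)$ and $2|\psi\,B\psi|\le\theta\psi^2+(B\psi)^2/\theta$.
\end{proof}

Next we show that the value of (\ref{eq:pair}) can be realized by two primitives, and identify its dual.

\begin{lemma}\label{lem:pair}
For all $f$ and $w>0$, we have $K_w(f)=\min\{\E_\mu|Bh|:\|f-h\|_\infty\le w\}$. Moreover, some balanced library with at most two primitives has $\gE(f)\ge4wK_w(f)$.
\end{lemma}

\begin{proof}
We have $\E_\mu|Bh|=\max_{|y|\le\mu}\ip{b_y}{h}$. Exchanging the minimum over $h$ with the maximum over $y$ gives (\ref{eq:pair}).

Let $y$ be optimal and $b=b_y$. If $b=0$, then $K_w(f)=0$ and the flat library suffices. Otherwise $b$ takes both signs, since it sums to zero. Define
\[
x_\pm=\frac\mu2\pm\frac y4,\qquad \sigma_\pm=\frac{\max(\mp b,0)}4,\qquad
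\pi(a|s,\pm)=\frac{x_\pm(s,a)}{x_\pm(s)},\qquad \beta(s,\pm)=\frac{\sigma_\mp(s)}{x_\pm P(s)},
\]
and let $\rho(\pm|s)$ be proportional to $\sigma_\pm(s)$. Stationarity gives
\[
x_\pm P(s)-\sigma_\mp(s)=x_\pm(s)-\sigma_\pm(s).
\]
At each state one of $\sigma_+,\sigma_-$ vanishes, so both sides are positive and $\beta\in[0,1)$. The identity can be written as $x_\pm(s)=\sigma_\pm(s)+(1-\beta(s,\pm))\,x_\pm P(s)$. This is the linear system for the occupancy of primitive $\pm$ started from $\sigma_\pm$. Its solution is unique, because $x_\pm\ge\mu/4$ makes the primitive's chain irreducible and $\beta(\cdot,\pm)$ is not identically zero. So primitive $\pm$ has occupancy $x_\pm$ and ends with measure $\sigma_\mp$. The library is balanced with rate $\sigma=|b|/4$.

The two primitives change $f$ in total by $\pm\ip bf/4$. Hence $\sum\sigma(s)M(s,s')|f(s')-f(s)|\ge\ip bf/2$. The inequality $v^2\ge8w|v|-16w^2$ now gives $\gE(f)\ge4w\ip bf-4w^2\|b\|_1=4wK_w(f)$.
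\end{proof}

The central step is that pairs and certificates nearly match on any embedding.

\begin{lemma}\label{lem:match}
For every nonconstant $\phi:\gS\to\R^d$ with $d\le n$, there are a certificate $U$ and a balanced library with energy $\gE$ such that
\[
U(\phi)\le\alpha_0\gE(\phi)\qquad\text{and}\qquad U\le\alpha_0n^2\gE_0 .
\]
The library is an equal mixture of the flat library and a library from Lemma~\ref{lem:pair}. Both can be found with an expected $\mathrm{poly}(n)$ number of linear programs and matrix operations.
\end{lemma}

\begin{proof}
Scale and translate $\phi$ so that $\gE_0(\phi)=1$ and $\phi$ vanishes at some state. Let $g$ be uniform on $\{\pm1\}^d$ and put $f_g=\ip g\phi$. By (\ref{eq:diam}), the values and the differences of $f_g$ are at most $n^{3/2}$ in magnitude. Let $w_j=2^j$ for $0\le j<J$, so that $n^2\le w_{J-1}\le2n^2$. Define
\[
v(g)=\max_j w_jK_{w_j}(f_g),\qquad \bar v=\E_g\,v(g).
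\]
By Hoeffding's inequality, every unit vector $u$ satisfies
\begin{equation}\label{eq:hoeff}
\Pr[\ip gu^2>\Lambda]\le2e^{-\Lambda/2}=2n^{-20}.
\end{equation}

\emph{The library.} Lemma~\ref{lem:pair} gives a library with energy $\gE_g$ such that $4v(g)\le\gE_g(f_g)\le n^3$. By (\ref{eq:hoeff}), with probability at least $1-n^{-18}$ all pairs of states satisfy
\[
(f_g(s)-f_g(s'))^2\le\Lambda\|\phi(s)-\phi(s')\|^2 .
\]
On that event, $\gE_g(\phi)\ge\gE_g(f_g)/\Lambda\ge4v(g)/\Lambda$. Therefore $\E_g\gE_g(\phi)\ge4(\bar v-1)/\Lambda$. Since $\Lambda\ge8$, the mixture $\gE'_g=(\gE_0+\gE_g)/2$ satisfies
\begin{equation}\label{eq:lower}
\E_g\,\gE'_g(\phi)\ \ge\ \frac12+\frac{2(\bar v-1)}\Lambda\ \ge\ \frac{2(\bar v+1)}\Lambda .
\end{equation}

\emph{The certificate.} Let $h_{g,j}$ be a fixed minimizer in Lemma~\ref{lem:pair} for $(f_g,w_j)$. We may take $h_{g,J-1}=0$. Put $\psi_{g,0}=f_g-h_{g,0}$ and $\psi_{g,j}=h_{g,j-1}-h_{g,j}$ for $j\ge1$. Then $\sum_j\psi_{g,j}=f_g$, and
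\begin{equation}\label{eq:pieces}
\|\psi_{g,j}\|_\infty\le2w_j,\qquad w_j\,\E_\mu|B\psi_{g,j}|\le3v(g)+2 .
\end{equation}
For $j\ge1$ the second bound follows from $\E_\mu|Bh_{g,j}|\le v(g)/w_j$. For $j=0$ it follows from $\|\psi_{g,0}\|_\infty\le1$.

The pieces $\psi_{g,j}$ depend nonlinearly on $g$. We keep their linear parts $\Psi_j=\E_g[g\,\psi_{g,j}]:\gS\to\R^d$. These satisfy $\sum_j\Psi_j=\phi$. They also satisfy $\|\Psi_j(s)\|\le2w_j$, because $\E|\ip gu|\le1$ for unit vectors $u$.

Fix $(s,a)$ and a unit vector $u$. Split the expectation below according to whether $\ip gu^2\le\Lambda$. Using $|B\psi_{g,j}|\le4w_j$, Cauchy--Schwarz and (\ref{eq:hoeff}), we get
\[
\ip u{B\Psi_j}=\E_g[\ip gu\,B\psi_{g,j}]\le\sqrt\Lambda\,\E_g|B\psi_{g,j}|+4\sqrt2\,w_jn^{-10}.
\]
The last term is at most $1/w_j$, since $w_j\le2n^2$ and $n\ge2$. Thus $\|B\Psi_j\|\le\sqrt\Lambda\,\omega_j$ pointwise, where
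\[
\omega_j(s,a)=\E_g|B\psi_{g,j}(s,a)|+1/w_j .
\]
Choose $\theta_j=\sqrt\Lambda\,\omega_j/(2w_j)$. Then
\[
\theta_j\|\Psi_j\|^2+\|B\Psi_j\|^2/\theta_j\le4\sqrt\Lambda\,w_j\omega_j ,
\]
and $\E_\mu[w_j\omega_j]\le3(\bar v+1)$ by (\ref{eq:pieces}). Using the coordinates of the $\Psi_j$ in the definition of $U_\theta$, and then (\ref{eq:lower}), we obtain
\begin{equation}\label{eq:upper}
U_\theta(\phi)\le72J^2\sqrt\Lambda\,(\bar v+1)\le\frac{\alpha_0}4\,\E_g\,\gE'_g(\phi).
\end{equation}

\emph{Sampling.} Replace the expectation in $\omega_j$ by an average over $\mathrm{poly}(n)$ samples of $g$. The summands lie in $[0,8n^2]$ and $\omega_j\ge1/(2n^2)$. By Hoeffding's inequality, with probability at least $1/2$ all the resulting weights $\hat\theta$ are within a factor of two of $\theta$. In that case $U=U_{\hat\theta}$ satisfies $U\le2U_\theta$.

Since $1/2\le\gE'_g(\phi)\le n^2$, a fresh $g$ makes $\gE_g'(\phi)$ at least half its mean with probability at least $1/(4n^2)$. When both events hold, (\ref{eq:upper}) gives $U(\phi)\le\alpha_0\gE'_g(\phi)$. We test this inequality and repeat until it holds.

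Finally, $\hat\theta_0\in[\sqrt\Lambda/2,\,3\sqrt\Lambda/2]$ always. Given $f$, translate it to vanish at some state and put all of it in $\psi_0$. By (\ref{eq:diam}), $U(f)\le12J\sqrt\Lambda\,n^2\gE_0(f)\le\alpha_0n^2\gE_0(f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:library}]
All our forms are defined on functions modulo constants. Represent them by symmetric matrices in a basis for which $\gE_0$ is the identity. Write $X^+$ for the positive semidefinite part of $X$.

Start from $X_0=0$. In round $t+1$, choose $\phi$ with $\sum_i\phi_i\phi_i^\top=X_t^+$, or any nonconstant scalar $\phi$ if $X_t^+=0$. Obtain $U_{t+1}$ and $\gE_{t+1}$ from Lemma~\ref{lem:match}, and set
\[
X_{t+1}=X_t+Y,\qquad Y=U_{t+1}-\alpha_0\gE_{t+1}.
\]
Then $\mathrm{tr}(X_t^+Y)\le0$. Both terms of $Y$ lie between $0$ and $\alpha_0n^2I$, so $\|Y\|_F^2\le\alpha_0^2n^5$. Since $\|X^+\|_F$ is the distance from $X$ to the negative semidefinite cone,
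\[
\|X_{t+1}^+\|_F^2\le\|X_t^++Y\|_F^2\le\|X_t^+\|_F^2+\alpha_0^2n^5 .
\]
After $T=\lceil\alpha_0^2n^5\rceil$ rounds we have $X_T/T\preceq I$. Let $\bar U$ and $\bar\gE$ be the averages over these rounds. Then $\bar U\le\alpha_0\bar\gE+\gE_0$, and $\gE_0\le2\bar\gE$. By Lemma~\ref{lem:cert}, for each $1\le t\le T$,
\begin{equation}\label{eq:sandwich}
\gE_t\ \le\ \gE^*\ \le\ \bar U\ \le\ (\alpha_0+2)\,\bar\gE .
\end{equation}

So the mixture of all $T$ libraries dominates every policy. In particular it dominates each of its own components, which lets us subsample it. We use the matrix Chernoff bound \citep[Theorem 1.1]{tropp}: if $Z_1,\dots,Z_k$ are independent $d\times d$ matrices with $0\preceq Z_i\preceq \lambda I$ and $\E Z_i=I$, then $\frac1k\sum_iZ_i\succeq\frac12I$ except with probability at most $d\,e^{-k/(8\lambda)}$.

Draw $k=\lceil8(\alpha_0+2)\ln(2n)\rceil$ rounds independently and uniformly, and let $\gE$ be the energy of the equal mixture of their libraries. Apply the bound in a basis for which $\bar\gE$ is the identity, with $\lambda=\alpha_0+2$. With probability at least $1/2$ we have $\gE\ge\bar\gE/2$, and we resample until this holds. Then (\ref{eq:sandwich}) gives $\gE^*\le\alpha\gE$. After merging the copies of the flat primitive, there are at most $2k+1=O(\log^{4.5}n)$ primitives.
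\end{proof}

\subsection{Performance bounds for stopping}

\begin{lemma}\label{lem:stop}
Let $M$ be an irreducible kernel with invariant measure $\sigma>0$ and energy $\gE$. Let $\nu,\nu'$ be distributions such that
\begin{equation}\label{eq:hyp}
\ip{\nu'-\nu}{V}\le\sqrt{\Gamma\,\gE(V)}+\epsilon_0\qquad\text{for all }V:\gS\to[0,1].
\end{equation}
For every $r:\gS\to[0,1]$ and $t>0$, the rule given by (\ref{eq:stop}) earns at least $\ip{\nu'}r-\Gamma/(2t)-\epsilon_0$. It continues from each state $s$ at most $t\sigma(s)$ times in expectation.
\end{lemma}

\begin{proof}
Let $q(s)$ be the stopping probability of the rule. The expected continuation counts solve $u'(s)=(1-q(s))(\nu+u'M)(s)$, and so does $u$. The solution is unique, because $M$ is irreducible and $q$ is not identically zero. So the counts equal $u$ and the final state has law $e$.

By linear programming duality, the value of (\ref{eq:stop}) is
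\[
\min\{\ip\nu V+t\ip\sigma p\ :\ V\ge r,\ \ p\ge0,\ \ MV-V\le p\}.
\]
Replacing $V$ by $\min(V,1)$ preserves feasibility and does not raise the objective, so we may assume $0\le V\le1$. Invariance of $\sigma$ gives
\[
\gE(V)=2\sum_s\sigma(s)(1-V(s))(MV-V)(s)\le2\ip\sigma p .
\]
By (\ref{eq:hyp}), the objective is at least $\ip{\nu'}r-\epsilon_0-\sqrt{2\Gamma\ip\sigma p}+t\ip\sigma p$. The last two terms sum to at least $-\Gamma/(2t)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stop}]
The flat component makes $M$ irreducible. By (\ref{eq:main}) and Jensen's inequality, (\ref{eq:hyp}) holds with $\Gamma=\alpha L$ and $\epsilon_0=0$. Apply Lemma~\ref{lem:stop}. Executions started from $u\le t\sigma$ have occupancy at most $t\mu$, because the library is balanced.
\end{proof}

\begin{lemma}\label{lem:check}
Suppose a balanced library with irreducible $M$ satisfies (\ref{eq:hyp}), and $\nu,\nu'\le\xi\mu$. Let $c\ge\Gamma/(2\xi)$ with $c\sigma\ge\mu$. Then the checkpoint policy with budget $t$ earns at least $\ip{\nu'}r-4\xi/t-\epsilon_0$, continues at most $t$ times in expectation, and has load at most $ct$.
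\end{lemma}

\begin{proof}
Let $p=\mu/(c\sigma)\in(0,1]$. During one macro-action started from $\mu$, the expected numbers $v(s)$ of executions begun at $s$ solve $v=\mu+(1-p)\cdot vM$. The unique solution is $v=c\sigma$. So the macro-action has occupancy $c\mu$, and $\mu M_c=\mu$. The kernel $M_c$ is irreducible because $p>0$. Let $\gE_c$ be the energy of $(M_c,\mu)$.

Given $V:\gS\to[0,1]$, put $h=M_cV$ and $W=pV+(1-p)h$. Then $0\le W\le1$ and $MW=h$, so $W-MW=p(V-h)$. Since $W=V-(1-p)(V-h)$,
\[
\gE(W)=2\sum_s\sigma\,W\,(W-MW)=\frac2c\,\E_\mu[W(V-h)]\le\frac2c\,\E_\mu[V(V-h)]=\frac{\gE_c(V)}c .
\]
By Jensen's inequality, $\E_\mu(V-W)^2\le\E_\mu(V-h)^2\le\gE_c(V)$. Also $\sum_s(\nu'-\nu)^2/\mu\le\xi\|\nu'-\nu\|_1\le2\xi$. Apply (\ref{eq:hyp}) to $W$ and Cauchy--Schwarz to $V-W$:
\[
\ip{\nu'-\nu}V\le\big(\sqrt{\Gamma/c}+\sqrt{2\xi}\big)\sqrt{\gE_c(V)}+\epsilon_0\le\sqrt{8\xi\,\gE_c(V)}+\epsilon_0 .
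\]
Lemma~\ref{lem:stop} for $(M_c,\mu)$ gives the reward bound, with continuation counts at most $t\mu$. These counts sum to at most $t$ and produce occupancy at most $ct\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:horizon}]
Apply Lemma~\ref{lem:check} with $\Gamma=\alpha\xi H$, $\epsilon_0=0$ and $t=4\xi/\epsilon$. The condition $c\sigma\ge\mu$ holds because $\sigma\ge\mu/2$ and $c\ge2$.
\end{proof}

\subsection{Removing the number of states}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
Every primitive in this proof has $\beta\equiv1/H$, and every library has rate $\mu/H$. For such a library with kernel $M$, let $\Delta(f)=\sum\mu(s)M(s,s')|f(s')-f(s)|$. Library $0$ consists of the cloned policy alone.

\emph{A pair for each run.} Given an $(H,\xi)$-covered run with occupancy $x$, let $y=x/(\xi H)$. Then $0\le y\le\mu$, and $b=b_y=(\nu'-\nu)/(\xi H)$ satisfies $|b|\le\mu/H$. Clone $x_\pm=\mu/2\pm y/4$ and start the two primitives at rates
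\[
\sigma_\pm(s)=x_\pm(s)-(1-1/H)\,x_\pm P(s)=x_\pm P(s)/H\mp b(s)/4 .
\]
These rates are nonnegative because $x_\pm P\ge\mu/4$, and they sum to $\mu/H$. By their definition the occupancies are $x_\pm$, so the pair is balanced. As in Lemma~\ref{lem:pair},
\begin{equation}\label{eq:move}
\Delta(f)\ge H\ip bf/2=\ip{\nu'-\nu}f/(2\xi).
\end{equation}

\emph{Greedy selection.} Let $\eta=\epsilon/(4\xi)$, and suppose libraries $0,\dots,k$ have been chosen. If the pair of some covered run and some $f:\gS\to[0,1]$ satisfy
\begin{equation}\label{eq:greedy}
\Delta(f)>\eta+2\sum_{i=0}^k\Delta_i(f),
\end{equation}
add that pair as library $k+1$. Otherwise halt.

To count the rounds, let $X\sim\mu$ and $Y_0\sim M_0(X,\cdot)$. Obtain $Y_i$ from $Y_{i-1}$ by the kernel $(\mathrm{Id}+M_i)/2$. Every $Y_i$ has law $\mu$, and $I(X;Y_0)=I_H$. When library $k+1$ is added, let $Q$ be the law of $(X,Y_k)$. Let $Q'$ be the law of $(X,Y')$, where $Y'\sim M_{k+1}(Y_k,\cdot)$.

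By the triangle inequality, the function $|f(s)-f(s')|$ has mean at most $\sum_{i\le k}\Delta_i(f)$ under $Q$. Its mean under $Q'$ is at least $\Delta_{k+1}(f)-\sum_{i\le k}\Delta_i(f)$. By (\ref{eq:greedy}), the total variation distance between $Q$ and $Q'$ exceeds $\eta$. With $\bar Q=(Q+Q')/2$,
\begin{align*}
I(X;Y_{k+1})&=\tfrac12I(X;Y_k)+\tfrac12I(X;Y')-\tfrac12\KL(Q\|\bar Q)-\tfrac12\KL(Q'\|\bar Q)\\
&\le I(X;Y_k)-\eta^2/2,
\end{align*}
by data processing and Pinsker's inequality. So the process halts with $k\le2I_H/\eta^2=32I_H\xi^2/\epsilon^2$.

\emph{The guarantee.} The equal mixture of libraries $0,\dots,k$ has $2k+1$ primitives and an irreducible kernel. Its energy satisfies $\sum_i\Delta_i(f)\le(k+1)\sqrt{H\gE(f)}$. Since (\ref{eq:greedy}) now always fails, (\ref{eq:move}) shows that every covered run satisfies (\ref{eq:hyp}) with
\[
\epsilon_0=\epsilon/2,\qquad \Gamma=16\xi^2(k+1)^2H .
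\]
Apply Lemma~\ref{lem:check} with $c=8\xi(k+1)^2H\ge H$ and $t=8\xi/\epsilon$. The load is at most $64\xi^2(k+1)^2H/\epsilon$.
\end{proof}

\subsection{Learning from a log}

\begin{proof}[Proof of Theorem~\ref{thm:data}]
Let $\hat P$ be the empirical kernel and $\kappa=\E_{\hat\mu}\,\KL(\hat P(\cdot|s,a)\|P(\cdot|s,a))$.

\emph{Concentration.} We use the standard mixture argument. For each $(s,a)$, take the probability of its observed sequence of successors under a uniform prior on the simplex, divided by the probability under $P$. The product of these ratios is a nonnegative supermartingale starting at one. By Ville's inequality, with probability at least $1-\delta$ it never exceeds $1/\delta$. For a pair seen $N$ times, the mixture probability is at least $(N+1)^{-S}$ times the maximum likelihood. Hence
\[
n\kappa\le S^2A\ln(n+1)+\ln(1/\delta),
\]
even if $n$ depends on the data. The hypothesis then gives $\kappa\le\epsilon^3/(\alpha L)$.

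\emph{From the true MDP to the model.} Take a true run with occupancy at most $L\hat\mu$. Truncate it as soon as the likelihood ratio of its path under $\hat P$ against $P$ exceeds $2$, and call this event $F$. Before truncation the ratio is at most $2$, so under $\hat P$ the truncated run has load at most $2L$.

By the chain rule and Pinsker's inequality, the two laws of the truncated path are within total variation distance $\sqrt{L\kappa}$. The event $F$ is at least twice as likely under $\hat P$ as under $P$, so its probability under $P$ is at most $\sqrt{L\kappa}$. Thus the truncated run earns in the model at most $2\sqrt{L\kappa}\le\epsilon$ less than the original run earns in the true MDP.

\emph{From the model back.} By Corollary~\ref{cor:stop}, the stopping policy with $t=\alpha L/\epsilon$ loses at most a further $\epsilon$ in the model and has load at most $t$. By Markov's inequality, the deadline $\lfloor t/\epsilon\rfloor$ costs at most $\epsilon$. By the chain rule and Pinsker's inequality again, running this policy under $P$ costs at most $\sqrt{t\kappa/2}\le\epsilon$.
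\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Let $p_i$ and $q_i$ be the probabilities of moving right and left at state $i$. Let $v_i$ be the expected number of steps taken from $i$, summed over both runs, and let $h_i$ be the fraction of $v_i$ due to the run started at $0$. Each run makes at least $1/2$ net crossings of each edge toward its goal, in expectation. So every $v_i$ is positive, and for $0\le i<H$,
\[
h_iv_ip_i-h_{i+1}v_{i+1}q_{i+1}\ge\tfrac12,\qquad (1-h_{i+1})v_{i+1}q_{i+1}-(1-h_i)v_ip_i\ge\tfrac12 .
\]
Multiply these by $1-h_{i+1}$ and $h_{i+1}$ respectively and add. This gives $v_ip_i(h_i-h_{i+1})\ge1/2$. Hence $\sum_{i<H}1/v_i\le2$, and Cauchy--Schwarz gives $\sum_iv_i\ge H^2/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bits}]
Play the correct action and stop once the register is correct. This takes at most $H$ steps in expectation. Each state-action pair has occupancy at most $H/(m^2\xi)=\xi H\mu(s,a)$. The final state is uniform among the states with a correct register, so $\nu'\le\xi\mu$.

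For the lower bounds, draw $\vartheta$ uniformly. Let $N$ count the correct actions, before stopping and within $T$ steps, at steps whose context did not occur at an earlier step. Condition on the initial state, the contexts, the copying coins and the low level's randomness, all of which are independent of $\vartheta$. Each fixed message sequence then determines the actions. Its count is stochastically dominated by a binomial variable with parameters $T$ and $1/\xi$. Summing over message sequences,
\[
\E e^N\le e^R\,e^{(e-1)T/\xi},\qquad\text{so}\qquad \E N\le R+2T/\xi .
\]
The expected number of repeated contexts is at most $T^2/m\le1/256$. This proves the second claim.

Success requires a correct initial register, a repeated context, or the copying of an action counted by $N$. Each copying coin is independent of the history up to and including the action. So the success probability, averaged over tasks, is at most
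\[
\frac1\xi+\frac1{256}+\frac{R+2T/\xi}H\ \le\ \frac18+\frac1{256}+\frac18+\frac18\ <\ \frac12 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cycle}]
For $\ell\in\{1,2,4,\dots,N/2\}$, let $f_\ell$ be the distance to the nearest multiple of $2\ell$. Start at a uniform multiple of $\ell$ and walk $\ell$ steps to the right. This run has load $2\ell$ and changes $f_\ell$ by $\pm\ell$. So (\ref{eq:main}) gives $\gE(f_\ell)\ge\ell/(2\alpha)$.

Let $q_d$ be the rate of executions of duration $d$. Balance gives $\sum_d d\,q_d=1$. Such an execution changes $f_\ell$ by at most $\min(d,\ell)$, so
\[
\frac1{2\alpha}\le\frac{\gE(f_\ell)}\ell\le\sum_d d\,q_d\,\min\Big(\frac d\ell,\frac\ell d\Big).
\]
For each $d$, the minima sum to at most $4$ over the $\log_2N$ values of $\ell$. Hence $\alpha\ge(\log_2N)/8$. If every duration equals $c$, the cases $\ell=1$ and $\ell=N/2$ give $c\le2\alpha$ and $N/(2c)\le2\alpha$. Therefore $\alpha^2\ge N/8$.
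\end{proof}

\end{document}
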